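# Using Orthonormal Cuts to Save Oracle Calls: A Change of Regime Near $q=n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many oracle calls a cutting plane algorithm needs when each call returns $q\le n$ linearly independent central cuts whose normals are pairwise obtuse in a metric chosen by the algorithm. Selective orthonormalization turns such cuts into orthonormal ones. Suppose that the feasible set lies in $[-1,1]^n$ and contains a ball of radius $2^{-L}$, where $n$ is large and $L\ge 4\log_2 n$. We show that the best worst-case number of calls for a deterministic algorithm is $nL/(\sqrt q+q^2/n)$, up to powers of $\log n$. For $\log^2 n\le q\le (n/\log n)^{2/3}$ it is $\Theta(nL/\sqrt q)$, and it is attained by a polynomial algorithm. The larger saving $q^2/n$ is obtained by perturbing the metric. The algorithm that attains it is analyzed only in terms of oracle calls.

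**Key words:** Cutting plane, multiple cuts, selective orthonormalization, oracle complexity, inscribed ellipsoid.

## 1 Introduction

The convex feasibility problem asks for a point in a convex set $C\subseteq[-1,1]^n$ that contains a ball of radius $2^{-L}$. At each *stage*, a cutting plane algorithm submits a test point to an oracle. The oracle either accepts the point or returns inequalities that are valid for $C$ and pass through it. With one cut per stage and $L\ge 4\log_2 n$, the optimal number of stages is $\Theta(nL)$ (Ref. 1). This order is attained by the method of inscribed ellipsoids (Ref. 2) and by volumetric center methods (Refs. 3, 4). The exact worst-case effect of one cut on the largest inscribed ellipsoid was recently found in Ref. 5.

Practical algorithms add several cuts at a stage. Ye (Ref. 6) proved that the analytic center method remains fully polynomial when $q$ cuts are added at once. Goffin and Vial (Ref. 7) showed that the center can be recovered in $O(q\log(q+1))$ Newton steps, and Ref. 8 treats the homogeneous method. Mitchell and Ramaswamy (Ref. 9) introduced selective orthonormalization, which removes obtuse angles between the normals in the metric of the barrier Hessian. With it, the algorithm of Ref. 10 keeps its bound of $O(nL^2)$ stages. The procedure was extended to conic cuts in Ref. 11.

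None of these bounds decreases as $q$ grows. Without a hypothesis on the cuts, no such decrease is possible, since the cuts may be nearly identical. However, Ref. 9 remarks that orthogonal cuts appear to be useful in computation, and its procedure produces exactly orthonormal cuts whenever the original normals are pairwise obtuse. This suggests a question: *how many stages do $q$ orthonormal cuts save?* They leave a fraction $2^{-q}$ of the Dikin ellipsoid, so one might expect a factor of $q$.

In this paper, we show that the factor is
$$\sqrt q+\frac{q^2}{n},$$
up to powers of $\log n$, for large $n$ and $L\ge4\log_2n$. Here the algorithm is deterministic and may choose both the test point and the metric. The saving follows a square root law until $q$ is about $n^{2/3}$, and then grows quadratically. For $q=n$, only $O(L\log^2n)$ stages are needed, where the square root law would give $\sqrt n\,L$.

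We count oracle calls rather than Newton steps, and our test points are not unweighted analytic centers. An oracle need not be able to supply $q$ obtuse cuts at every point, so our upper bounds limit the number of stages at which it does so. The first of these bounds also measures the progress made by any other linearly independent batch. We do not know a polynomial implementation of the algorithm that saves the factor $q^2/n$.

We know of no earlier determination of the complexity in this model. Obtuse systems of cuts have been used in relaxation methods (Ref. 12). Ref. 13 bounds from below the part of a convex body that lies in an orthant, and Ref. 14 studies the different model in which several points are tested in parallel. Our proofs borrow three ideas: sparsification by random rounding, as in Maurey's empirical method (Ref. 15); the comparison of a Gaussian small ball estimate with a count of possible structures, as in Ref. 16; and a reweighting lemma from Ref. 17.

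The paper is organized as follows. The model and some known results are given in §2. We obtain the factor $\sqrt q$ in §3 and the factor $q^2/n$, up to logarithms, in §4. Lower bounds are proved in §5. The bounds are combined in §6, and §7 contains our conclusions.

## 2 Preliminaries

Throughout, $1\le q\le n$, $L\ge4\log_2n$, and $n$ exceeds a sufficiently large absolute constant. All implied constants are absolute, and we have not tried to make them small. Logarithms are natural unless a base is shown.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the unit ball, and $e_i$ for the $i$th unit vector. We use the function $\phi(t):=t-1-\log t$. Since $\phi(1+t)=\int_0^t s(1+s)^{-1}ds$, we have
$$\phi(1+t)\ge \frac{t^2}{2(1+b)}\qquad\text{for } -1<t\le b,\quad b\ge0. \tag{1}$$

At each stage, the algorithm chooses a point $x_0$ and a positive definite matrix $H$. As in Ref. 9, normals are compared using
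$$\langle v,w\rangle_H:=v^TH^{-1}w,\qquad \|v\|_H:=\langle v,v\rangle_H^{1/2}.$$
If $x_0\notin C$, the oracle returns a *batch* of linearly independent vectors $w_1,\dots,w_q$ with $w_i^T(x-x_0)\ge0$ for all $x\in C$. The batch is *obtuse* if $\langle w_i,w_j\rangle_H\le0$ for all $i\ne j$. In particular, an orthonormal batch is obtuse. These notions are invariant under affine changes of coordinates, with $H$ transformed as a Hessian.

Let $N(n,q,L)$ be the least $N$ for which some deterministic algorithm has the following property. For no set $C$ as in §1 can the first $N+1$ test points all lie outside $C$ and be answered by obtuse batches of $q$ cuts. Thus, as long as the oracle supplies such batches, a feasible point is found by stage $N+1$.

Selective orthonormalization replaces a batch by the vectors
$$v_k:=g_k/\|g_k\|_H,\qquad g_k:=w_k+\sum_{i<k}\max\{0,-\langle w_k,v_i\rangle_H\}\,v_i,\qquad k=1,\dots,q.$$

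**Theorem 2.1** *(Ref. 9, Theorem 3.1.) The cuts $v_i^T(x-x_0)\ge0$ are valid for $C$, and $\langle v_i,v_j\rangle_H\ge0$ for all $i$ and $j$.*

The restart direction in Ref. 9 is built from the vector $\bar c:=\sum_i v_i$. We define
$$\kappa:=q/\|\bar c\|_H. \tag{2}$$
Theorem 2.1 gives $1\le\kappa\le\sqrt q$.

**Lemma 2.1** *If the batch is obtuse, then $v_1,\dots,v_q$ are orthonormal, so $\kappa=\sqrt q$.*

**Proof:** By induction, $v_i$ is a nonnegative combination of $w_1,\dots,w_i$. Hence $\langle w_k,v_i\rangle_H\le0$ for $i<k$, and the procedure coincides with the ordinary Gram-Schmidt process. $\square$

We need four other known results.

**Theorem 2.2** *(John; see Ref. 18.) Suppose that $\mathbb B$ is the ellipsoid of largest volume in a convex body $P$. Then there are unit vectors $u_i$ and weights $c_i>0$ such that $u_i^Tx\le1$ on $P$, $\sum c_iu_i=0$, and $\sum c_iu_iu_i^T=I$.*

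**Theorem 2.3** *(Ref. 19.) Let $M_1,\dots,M_m$ be independent random positive semidefinite $n\times n$ matrices of norm at most $b$. If $\sum\mathbb E M_a\succeq\mu I$, then $\sum M_a\succeq(\mu/2)I$ with probability at least $1-n\exp(-\mu/(8b))$.*

**Theorem 2.4** *(Bernstein; see Ref. 20.) Let $S$ be a sum of independent random variables of mean zero, each at most $b$ in absolute value. If $\mathbb ES^2\le\sigma^2$, then $\Pr(|S|\ge t)\le2\exp(-t^2/(2\sigma^2+2bt/3))$.*

**Lemma 2.2** *(Ref. 17, Lemma 1.) Let $A$ have $d$ columns, and let $\alpha>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\alpha$ of whose diagonal entries differ from $1$, such that the orthogonal projection onto the range of $WA$ has all diagonal entries at most $\alpha$.*

## 3 Cutting Through a Weighted Analytic Center

Let $\omega(P)$ be the largest volume of an ellipsoid in a polytope $P$. In the coordinates of Theorem 2.2, the barrier $-\sum c_i\log(1-u_i^Tx)$ has gradient $0$ and Hessian $I$ at the origin. The largest ellipsoid is therefore the Dikin ellipsoid at a weighted analytic center. We combine the method of Ref. 2 with selective orthonormalization in this metric.

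**Inscribed Ellipsoid Algorithm**

**Step 0:** Set $P=[-1,1]^n$.

**Step 1:** Find an ellipsoid $\{x:(x-x_0)^TH(x-x_0)\le1\}\subseteq P$ of volume at least $e^{-0.001}\omega(P)$.

**Step 2:** If $x_0\in C$, STOP. Otherwise, selectively orthonormalize the batch, add the resulting cuts to $P$, and return to Step 1.

The number of arithmetic operations in Step 1 is polynomial in $n$, $L$, and the number of constraints (Ref. 21). We begin with two standard consequences of John's conditions.

**Lemma 3.1** *Let $\mathbb B$ be the largest ellipsoid in $P$. Suppose that $z+A\mathbb B\subseteq P$, where $A$ is symmetric positive definite with eigenvalues $\lambda_j$. Then*
$$-\log\det A\ge\frac{\|z\|^2}{2(1+\|z\|)}\qquad\text{and}\qquad-\log\det A\ge\sum_j\phi(\lambda_j).$$

**Proof:** Containment gives $u_i^TAu_i\le\|Au_i\|\le1-u_i^Tz$. By Theorem 2.2 and the concavity of the logarithm,
$$-\log\det A=-\sum c_i\,u_i^T(\log A)u_i\ge-\sum c_i\log(1-u_i^Tz)=\sum c_i\,\phi(1-u_i^Tz).$$
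The first bound follows from (1) with $b=\|z\|$. Also, $\operatorname{tr}A\le\sum c_i(1-u_i^Tz)=n$, which gives the second. $\square$

**Lemma 3.2** *If a stage replaces $P$ by $P'$, then $\omega(P')\le e^{-\kappa/30}\omega(P)$.*

**Proof:** Choose coordinates in which $\mathbb B$ is the largest ellipsoid in $P$. Apply Lemma 3.1 to the ellipsoid from Step 1. This shows that $\|x_0\|\le0.05$ and that the eigenvalues of $H^{-1/2}$ lie in $[0.95,1.05]$.

Let $M:=q^{-1}\sum v_iv_i^T$. All the inner products $\langle v_i,v_j\rangle_H$ lie in $[0,1]$, so
$$\|H^{-1/2}MH^{-1/2}\|_F^2=\frac1{q^2}\sum_{i,j}\langle v_i,v_j\rangle_H^2\le\frac{\|\bar c\|_H^2}{q^2}=\frac1{\kappa^2}.$$
It follows that $\|M\|_F\le1/(0.9\kappa)$. We also have $\operatorname{tr}M\ge1.05^{-2}\ge0.9$.

Let $z+A\mathbb B\subseteq P'$, with $A$ symmetric positive definite. We must show that $-\log\det A\ge\kappa/30$.

*Case 1: $\|z\|\ge\kappa/2$.* Lemma 3.1 gives $-\log\det A\ge\kappa^2/(8+4\kappa)\ge\kappa/12$.

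*Case 2: $\|z\|<\kappa/2$.* The new cuts give $\|Av_i\|\le v_i^T(z-x_0)$. Therefore
$$\operatorname{tr}(MA)\le\frac1q\sum_i\|v_i\|\,\|Av_i\|\le\frac{\bar c^{\,T}(z-x_0)}{0.95\,q}\le\frac{\kappa/2+0.05}{0.95^2\,\kappa}\le0.61.$$
Let $(I-A)_+$ denote the positive part of $I-A$. Then
$$0.29\le\operatorname{tr}(M(I-A))\le\|M\|_F\,\|(I-A)_+\|_F,$$
so $\|(I-A)_+\|_F\ge0.26\kappa$. Lemma 3.1 and (1) with $b=0$ now give $-\log\det A\ge\frac12(0.26\kappa)^2\ge\kappa/30$. $\square$

**Theorem 3.1** *Let $\kappa_k$ be the value of (2) at stage $k$ of the Inscribed Ellipsoid Algorithm. For arbitrary batches, possibly of different sizes, $\sum_k\kappa_k\le21nL$. In particular, $N(n,q,L)\le21nL/\sqrt q$.*

**Proof:** Initially $\omega(P)=\operatorname{vol}\mathbb B$. Since $C\subseteq P$, we always have $\omega(P)\ge2^{-nL}\operatorname{vol}\mathbb B$. The result follows from Lemmas 3.2 and 2.1, because $30\log2<21$. $\square$

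## 4 Perturbing the Metric

In this section, we improve on the square root law for large $q$. We first describe the idea. If a batch makes little progress, then its slack vectors at typical remaining points are nearly sparse. The batch can then be reconstructed approximately from a sample of points and a short code. Orthogonality in a randomly perturbed metric imposes about $q^2/2$ conditions, and there are too few short codes to meet them.

### 4.1 The Potential Function

For a convex body $P$, define
$$\Phi(P):=\min_{z,\;Q\succ0}\left\{\log\int_P\exp\!\Big(\tfrac12(x-z)^TQ(x-z)\Big)dx-\tfrac12\log\det Q\right\}. \tag{3}$$
Note the positive sign in the exponent. Let $z_P$ and $S_P$ be the mean and covariance of the uniform distribution on $P$. By Jensen's inequality, the expression in braces is at least
$$\log\operatorname{vol}P+\tfrac12\operatorname{tr}(QS_P)+\tfrac12(z-z_P)^TQ(z-z_P)-\tfrac12\log\det Q.$$
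Its sublevel sets are therefore compact, and the minimum is attained.

Fix a minimizer $(z,Q)$, and let $\nu$ be the probability measure on $P$ with density proportional to the integrand. The first order conditions say that $\nu$ has mean $z$ and covariance $Q^{-1}$. A change of variables gives
$$\Phi(AP+a)=\Phi(P)+2\log|\det A|. \tag{4}$$
Differences of $\Phi$ are thus affine invariant. We say that $P$ is *normalized* if $z=0$ and $Q=I$. Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 4.1** *Let $P$ be normalized.*

*(i) Every $x\in P$ satisfies $\|x\|\le6\sqrt n$.*

*(ii) Let $P'\subseteq P$ be a convex body, and let its measure $\nu'$ have mean $z'$ and covariance $S'$, with eigenvalues $\lambda_j$. Then*
$$\Phi(P)-\Phi(P')=\mathrm{KL}(\nu'\|\nu)+\tfrac12\|z'\|^2+\tfrac12\sum_j\phi(\lambda_j). \tag{5}$$
*In particular, $\Phi$ is monotone under inclusion.*

**Proof:** Let $J$ and $J'$ be the integrals in (3) at the minimizers for $P$ and $P'$.

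(i) Let $P_1:=\{y\in P:\|y\|^2\le2n\}$. Markov's inequality gives $\nu(P_1)\ge1/2$, so $J\le2e^n\operatorname{vol}P_1$. If $x\in P$ and $\|x\|\ge\sqrt{2n}$, then integrating over $(x+P_1)/2\subseteq P$ gives
$$J\ge2^{-n}\operatorname{vol}(P_1)\exp\big((\|x\|-\sqrt{2n})^2/8\big).$$
Hence $(\|x\|-\sqrt{2n})^2\le20n$, and the claim follows.

(ii) From the two densities,
$$\mathrm{KL}(\nu'\|\nu)=\tfrac n2-\log J'-\tfrac12(\operatorname{tr}S'+\|z'\|^2)+\log J.$$
Now substitute $\Phi(P)=\log J$ and $\Phi(P')=\log J'+\frac12\log\det S'$. $\square$

### 4.2 Choosing the Metric

Let $P$ be normalized. Define
$$m:=\lceil10^9\,n\log n\rceil,\qquad\rho:=\frac{c_0\,q^2}{n\log^2n}, \tag{6}$$
where the small absolute constant $c_0$ is fixed below. We assume in the rest of §4 that $\rho\ge1$. In particular, $q$ is large.

A *code* consists of the following data:

1. An integer $0\le k\le11\rho$, and a $k\times n$ matrix $U$ whose entries are multiples of $1/n$ in $[-n,n]$.
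2. A $k\times q$ matrix of integers in $[-n,n]$.
3. Integers $d_1,\dots,d_m$ in $[1,10n]$.
4. An $m\times q$ matrix of nonnegative integers $t_{aj}$ with sum at most $650m\rho$.

There are at most $(mq+1)^{650m\rho}$ choices for the last item. The logarithm of the number of codes is therefore $O(m\rho\log n)=O(c_0q^2)$. We fix $c_0$ so small that
$$\text{there are at most }e^{q^2/8}\text{ codes,}\qquad\text{and}\qquad m\rho\le q^2/32. \tag{7}$$

A code defines an $(m+k)\times q$ matrix $F$. Its first $m$ rows have entries $qt_{aj}/d_a$, and its last $k$ rows are given by item 2. Given a *sample* $(x_1,\dots,x_m)\in P^m$, let $Y$ have the rows $x_1^T,\dots,x_m^T$ followed by the rows of $U$. If $Y$ has rank $n$, then the sample and the code *produce* the $n\times q$ matrix
$$\hat V:=Y^+F,\qquad Y^+:=(Y^TY)^{-1}Y^T.$$

Write $\operatorname{off}(M)$ for the matrix $M$ with its diagonal set to zero. We call $\hat V$ *compatible* with a symmetric matrix $B$ if at least $0.9q$ of its singular values are at least $1/2$ and
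$$\|\operatorname{off}(\hat V^TB\hat V)\|_F\le\frac q{600\sqrt n}. \tag{8}$$
Let $\mathcal S(B)$ be the set of samples which, with some code, produce a matrix compatible with $B$.

**Lemma 4.2** *There is a symmetric matrix $B$ with $\frac12I\preceq B\preceq\frac32I$ and $\nu^m(\mathcal S(B))\le2e^{-q^2/8}$.*

**Proof:** Let $G$ be the symmetric part of an $n\times n$ matrix of independent standard normal variables. Then $G$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm, and $\mathbb E\|G\|\le2\sqrt n$. Set
$$B:=I+\frac G{16\sqrt n}.$$
The eigenvalue bounds hold with probability at least $3/4$.

Fix a matrix $\hat V$ that satisfies the singular value condition, and let $\sigma_i$ be its singular values. The linear map $G\mapsto\hat V^TG\hat V$ has singular values $\sigma_i\sigma_j$ for $i\le j$. At least $0.4q^2$ of these are at least $1/4$. Deleting the diagonal changes the map by a map of rank at most $q$. Hence $G\mapsto\operatorname{off}(\hat V^TG\hat V)$ has at least $d:=\lceil q^2/4\rceil$ singular values that are at least $1/4$.

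Condition (8) therefore confines a $d$-dimensional standard Gaussian vector to a fixed ball of radius $64q/600\le0.22\sqrt d$. A ball of radius $t\sqrt d$ has volume at most $(2\pi e\,t^2)^{d/2}$, and so has Gaussian measure at most $(t\sqrt e)^d$. Thus (8) has probability at most $e^{-d}\le e^{-q^2/4}$.

By (7), each fixed sample belongs to $\mathcal S(B)$ with probability at most $e^{-q^2/8}$. Fubini's theorem and Markov's inequality give $\nu^m(\mathcal S(B))\le2e^{-q^2/8}$ with probability at least $1/2$. Some $B$ meets both requirements. $\square$

The next lemma shows that a batch which makes little progress has a code.

**Lemma 4.3** *Let $\frac12I\preceq B\preceq\frac32I$, and let the $n\times q$ matrix $V$ satisfy $V^TBV=I$. Let $P':=\{x\in P:V^Tx\ge0\}$, with measure $\nu'$. If $\Phi(P)-\Phi(P')<\rho$, then $(\nu')^m(\mathcal S(B))\ge1/2$.*

**Proof:** The origin is interior to $P$ and the columns of $V$ are independent, so $P'$ is a convex body. We divide the proof into three parts.

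*Part 1: Moments.* By (5), we have $\|z'\|^2\le2\rho$ and $\sum\phi(\lambda_j)\le2\rho$. Since $\phi(1/2)>0.19$, the number $k$ of eigenvalues of $S'$ below $1/2$ is at most $11\rho$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors.

Since $\phi(t)\ge t/2-1$, all the eigenvalues are at most $6\rho$. Therefore $\mathbb E_{\nu'}xx^T\preceq8\rho I$. The sum $\bar c$ of the columns of $V$ satisfies $\|\bar c\|^2\le2\bar c^{\,T}B\bar c=2q$.

*Part 2: Sampling.* Draw $x_1,\dots,x_m$ independently from $\nu'$. The vectors $V^Tx_a$ are nonnegative, so
$$s_a:=\|V^Tx_a\|_1=\bar c^{\,T}x_a,\qquad\mathbb Es_a^2\le16q\rho.$$
Lemma 4.1(i) gives $s_a\le9n$. The matrices $x_ax_a^T+\Pi$ have norm at most $37n$ and expectation at least $\frac12I$. By Markov's inequality and Theorem 2.3, with probability at least $1/2$ we have both
$$\sum_as_a^2\le64mq\rho\qquad\text{and}\qquad\sum_ax_ax_a^T+m\Pi\succeq\frac m4I. \tag{9}$$
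It remains to show that every sample satisfying (9) lies in $\mathcal S(B)$. Fix such a sample.

*Part 3: Rounding.* Take an orthonormal basis of the range of $\Pi$, multiply it by $\sqrt m$, and round the entries to multiples of $1/n$. Use these vectors as the rows of $U$. The rounding error has Frobenius norm at most $1$. By (9), the least singular value of $Y$ is at least $\sqrt m/2-1$, so
$$\|Y^+\|\le3/\sqrt m. \tag{10}$$

Set $d_a:=\lfloor s_a\rfloor+1$. We obtain $F$ from $YV$ by rounding the entries up or down at random, independently and without bias. Entries in row $a\le m$ are rounded to adjacent multiples of $q/d_a$. Entries in the last $k$ rows are rounded to adjacent integers. The entries of $U$ and $UV$ are $O(\sqrt m)$, so items 1–3 of the code are within their ranges. For item 4, (9) gives
$$\mathbb E\sum_{a,j}t_{aj}=\sum_a\frac{s_ad_a}q\le\sum_a\frac{2s_a^2+1}q\le129m\rho. \tag{11}$$

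Let $\Xi:=F-YV$. Rounding a number $f\ge0$ to a multiple of $\tau$ in this way has variance at most $\tau f$. The variances in row $a\le m$ of $\Xi$ therefore sum to at most $qs_a/d_a\le q$. The variances in each of the last $k$ rows also sum to at most $q$. Hence $\mathbb E\|M\Xi\|_F^2\le q\|M\|_F^2$ for every fixed matrix $M$.

We have $\hat V=V+R$, where $R:=Y^+\Xi$. From (10) and $\|BV\|_F^2\le3q/2$, we obtain
$$\mathbb E\|R\|_F^2\le\frac{9qn}m,\qquad\mathbb E\|V^TBR\|_F^2\le\frac{14q^2}m. \tag{12}$$
The matrix $K:=(Y^+)^TBY^+$ has rank $n$ and norm at most $14/m$. By the independence of the entries of $\Xi$,
$$\mathbb E\|\operatorname{off}(R^TBR)\|_F^2=\sum_{i\ne j}\sum_{a,b}K_{ab}^2\;\mathbb E\Xi_{ai}^2\;\mathbb E\Xi_{bj}^2\le q^2\|K\|_F^2\le\frac{q^2}m. \tag{13}$$

By Markov's inequality, there is a rounding for which each of the four quantities in (11)–(13) is at most five times its stated bound. This rounding defines a code. Since $\operatorname{off}(V^TBV)=0$, it satisfies
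$$\|\operatorname{off}(\hat V^TB\hat V)\|_F\le(2\sqrt{70}+\sqrt5)\frac q{\sqrt m}\le\frac q{600\sqrt n}.$$
Also $\|R\|_F^2\le q/200$, so at most $q/18$ singular values of $R$ exceed $0.3$. All singular values of $V$ are at least $\sqrt{2/3}>0.8$. By Weyl's inequalities, at least $0.9q$ singular values of $\hat V$ are at least $1/2$. Thus $\hat V$ is compatible with $B$. $\square$

**Theorem 4.1** *Let $P$ be normalized, let $\rho\ge1$, and let $B$ be given by Lemma 4.2. Any $q$ cuts through the origin that are orthonormal for $H=B^{-1}$ reduce $\Phi$ by at least $\rho$.*

**Proof:** Suppose that some such cuts reduce $\Phi$ by less than $\rho$. Relative entropy is additive on product measures, and it does not increase when we record only whether a sample lies in $\mathcal S(B)$. Lemmas 4.2 and 4.3 then give
$$m\,\mathrm{KL}(\nu'\|\nu)\ge(\nu')^m(\mathcal S(B))\log\frac1{\nu^m(\mathcal S(B))}-\log2\ge\frac{q^2}{16}-2.$$
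On the other hand, (5) and (7) give $m\,\mathrm{KL}(\nu'\|\nu)<m\rho\le q^2/32$. This is a contradiction, since $q$ is large. $\square$

### 4.3 The Algorithm

The **Perturbed Metric Algorithm** is the algorithm of §3 with Step 1 replaced by the following.

**Step 1′:** Choose coordinates in which $P$ is normalized. In these coordinates, take $x_0=0$ and $H=B^{-1}$, where $B$ satisfies Lemma 4.2.

Randomness was used only to prove that $B$ exists. Fixing a choice of $B$ for each $P$ gives a deterministic algorithm.

**Theorem 4.2** *If $\rho\ge1$, the Perturbed Metric Algorithm receives an obtuse batch of $q$ cuts in at most $O(n^2L\log^2n/q^2)$ stages.*

**Proof:** The polytope always lies in $\sqrt n\,\mathbb B$ and contains a ball of radius $2^{-L}$. By (4) and monotonicity, the total decrease in $\Phi$ is at most $2n\log(2^L\sqrt n)=O(nL)$. No stage increases $\Phi$. By Lemma 2.1 and Theorem 4.1, each obtuse batch decreases it by at least $\rho$. $\square$

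## 5 Lower Bounds

In this section, we construct oracles that return orthonormal batches for many stages, whatever test points and metrics are chosen. The first lemma allows most unit vectors to be corrected slightly so as to satisfy a given set of linear equations.

**Lemma 5.1** *Let $A$ have $d$ columns, and let $\alpha>0$. For all but at most $d/\alpha$ indices $i$, there is a vector $\delta$ with $A^T(e_i+\delta)=0$, $\|\delta\|^2\le\alpha$, and $\|\delta\|_\infty\le\alpha$.*

**Proof:** Take $W$ from Lemma 2.2, and let $\Pi$ be the projection onto the range of $WA$. If $W_{ii}=1$, set $\delta:=-W\Pi e_i$. Then $A^T\delta=-(WA)^Te_i=-A^Te_i$. Further, $\|\delta\|^2\le\Pi_{ii}\le\alpha$ and $|\delta_j|\le(\Pi_{ii}\Pi_{jj})^{1/2}\le\alpha$. $\square$

Assume for now that $1600\log^2n\le q\le n/(10^6\log n)$. Define
$$\alpha:=\frac{16q}n,\quad p:=\max\{q^{-1/2},\,25\alpha\log n\},\quad r:=\lceil1024p^2q\rceil,\quad\ell:=\lceil\log_2n\rceil,\quad T:=\Big\lfloor\frac{n\ell}{8200pq}\Big\rfloor.$$
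These parameters satisfy
$$p\le\frac1{2500},\qquad pq\ge40\log n,\qquad r\le1025p^2q\le\frac{pq}2,\qquad1\le T\le n. \tag{14}$$

The oracle protects a random point $X\in[0,1]^n$ with coordinates $X_i=\sum_{k\ge1}2^{-k}\xi_{ik}$. The binary digits $\xi_{ik}$ are independent, and each equals $1$ with probability $p$. The oracle reads digits only when it needs them. Let $k_i$ be the number of leading digits of $X_i$ read before the current stage. Given $x_0$ and $H$, the oracle proceeds as follows.

**Resisting Oracle**

**Step 1:** Set $\mathcal I:=\{i:k_i<\ell\}$. If $|\mathcal I|<n/2$, FAIL. Let $D:=\operatorname{diag}(2^{k_i})$, and let $\bar x$ be the expectation of $X$ given the digits read so far.

**Step 2:** Find vectors $y_j=e_{i_j}+\delta_j$, $j=1,\dots,2q$, supported on $\mathcal I$ and with distinct indices $i_j$, such that
$$\|\delta_j\|^2\le\alpha,\quad\|\delta_j\|_\infty\le\alpha,\quad(Dy_j)^T(\bar x-x_0)=0,\quad\langle Dy_j,Dy_l\rangle_H=0\ \ (l\ne j).$$
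Order them so that $\|Dy_j\|_H$ is nondecreasing. Set $\gamma_j:=\|Dy_q\|_H/\|Dy_j\|_H$.

**Step 3:** For $j=1,2,\dots,q$ in turn, read the next digit of $X_{i_j}$, stopping when $r$ ones have been found. If there are fewer than $r$ ones, FAIL. Let $\mathcal J$ be the set of the $r$ values of $j$ that gave a one.

**Step 4:** For $j=q+1,\dots,2q$, set
$$h_j:=\frac1{\sqrt{rq}}\sum_{l\in\mathcal J}\gamma_ly_l+\gamma_jy_j-\frac1q\sum_{l>q}\gamma_ly_l. \tag{15}$$
Return the normals $Dh_j/\|Dy_q\|_H$.

Step 2 can be carried out one vector at a time, using Lemma 5.1 on the coordinates in $\mathcal I$. Each vector must satisfy at most $2q$ homogeneous equations, so at most $2q/\alpha=n/8$ indices are excluded. Fewer than $2q\le n/8$ indices have already been used. Also $y_j\ne0$, since $\alpha<1$.

The vectors $\gamma_jDy_j/\|Dy_q\|_H$ are orthonormal. By (15), the inner product of two different returned normals is $1/q-2/q+1/q=0$, and each has norm one. The batch is therefore orthonormal.

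**Lemma 5.2** *Fix a deterministic algorithm. With positive probability, the oracle answers $T$ stages without failing, and $X$ satisfies every returned cut at a distance of at least $n^{-2}$ from its hyperplane.*

**Proof:** Condition on the digits read before some stage. They determine the earlier answers, and hence $x_0$, $H$, and the choices in Steps 1 and 2. The unread digits are still independent with their original distribution. Let $Z:=D(X-\bar x)$, so that
$$Z_i=\sum_{k\ge1}2^{-k}(\xi_{i,k_i+k}-p).$$
The $Z_i$ are independent, have mean zero and variance at most $p$, and lie in $[-p,1-p]$. If the next digit of $X_i$ is a one, then $Z_i\ge1/2-p$. Note that $\gamma_j\ge1$ for $j\le q$ and $\gamma_j\le1$ for $j>q$.

Consider the following three events.

(a) $|\delta_j^TZ|\le p$ for all $j$.

(b) $q^{-1}\sum_{l>q}\gamma_lZ_{i_l}\le p$.

(c) At least $pq/2$ of the next digits of $X_{i_1},\dots,X_{i_q}$ are ones.

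By Theorem 2.4, these fail with probabilities at most $4qe^{-3p/(8\alpha)}$, $2e^{-3pq/8}$, and $2e^{-3pq/28}$, respectively. The sum of these bounds is at most $n^{-3}$. With probability at least $1-n^{-2}$, the three events therefore hold at each of the first $T$ stages that passes Step 1. By (14), event (c) rules out failure in Step 3.

The expected number of digits read in a stage is at most $r/p\le1025pq$. The expected number read in $T$ stages is thus at most $n\ell/8$. With probability at least $3/4$, at most $n\ell/2$ digits are read, and then Step 1 never fails. Hence, with positive probability, there is no failure and (a)–(c) hold at all $T$ stages.

Consider one stage of such an outcome. Let
$$\theta:=(rq)^{-1/2}\sum_{l\in\mathcal J}\gamma_l\ge\sqrt{r/q}\ge32p.$$
For $l\in\mathcal J$, event (a) gives $y_l^TZ\ge1/2-2p\ge1/4$. For $j>q$, it gives $\gamma_jy_j^TZ\ge-2p$. Events (a) and (b) give $q^{-1}\sum_{l>q}\gamma_ly_l^TZ\le2p$. Since $(Dh_j)^T(\bar x-x_0)=0$, we obtain
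$$(Dh_j)^T(X-x_0)=h_j^TZ\ge\theta/4-4p\ge\theta/8.$$
Finally, $\|y_l\|\le2$, $\theta\ge32/\sqrt q$, and $D_{ii}\le n$ for $i\in\mathcal I$. Therefore $\|Dh_j\|\le n(2\theta+4)\le3n\sqrt q\,\theta$. The distance from $X$ to the hyperplane is at least $1/(24n\sqrt q)\ge n^{-2}$. $\square$

**Theorem 5.1** *The following bounds hold.*

*(i) If $q\le n/(10^6\log n)$, then*
$$N(n,q,L)=\Omega\!\left(\frac{nL}{\sqrt q+\log n+(q^2/n)\log n}\right).$$

*(ii) For every $q\le n$, we have $N(n,q,L)=\Omega(L/\log n)$.*

**Proof:** (i) Suppose first that $q\ge1600\log^2n$, and fix an outcome as in Lemma 5.2. The cube with center $X$ and half-side $n^{-3}$ lies in $[-2,2]^n$ and satisfies all the cuts strictly.

By translation and scaling, the same construction applies inside any cube, and to the continuation of the algorithm after any history. It answers $T$ stages and leaves a subcube that is smaller by a factor of at most $2n^3\le n^4$. Start from $[-1,1]^n$, repeat the construction $\lfloor L/(4\log_2n)\rfloor$ times, and let $C$ be the last cube.

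This set contains a ball of radius $2^{-L}$. It satisfies every cut strictly, so it contains none of the test points. The number of stages answered is $\Omega(TL/\log n)=\Omega(nL/(pq))$, where
$$pq=\max\{\sqrt q,\;400(q^2/n)\log n\}.$$
If $q<1600\log^2n$, use the oracle for $\lceil1600\log^2n\rceil$ cuts and return only $q$ of them.

(ii) The oracle maintains a ball $z+s\mathbb B$, starting with $\mathbb B$. Given $x_0$ and $H$, let $u_1,\dots,u_n$ be a Euclidean orthonormal basis of eigenvectors of $H$, with signs chosen so that $u_i^T(z-x_0)\ge0$. These vectors are also orthogonal for $\langle\cdot,\cdot\rangle_H$. Normalize $q$ of them and return them.

The ball with center $z+\frac s{2\sqrt n}\sum_iu_i$ and radius $s/(4\sqrt n)$ lies in the old ball and satisfies the cuts strictly. This step can be repeated $\lfloor L/\log_2(4\sqrt n)\rfloor$ times, with the last ball taken as $C$. $\square$

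## 6 Implications For Cutting Plane Algorithms

We can now answer the question posed in the Introduction.

**Theorem 6.1** *Let $n$ be sufficiently large, $1\le q\le n$, and $L\ge4\log_2n$. Define*
$$\Lambda:=\frac{nL}{\sqrt q+q^2/n}.$$
*Then $N(n,q,L)$ is $\Omega(\Lambda/\log^3n)$ and $O(\Lambda\log^2n)$. If $\log^2n\le q\le(n/\log n)^{2/3}$, then $N(n,q,L)=\Theta(nL/\sqrt q)$.*

**Proof:** Theorem 3.1 gives $N\le21nL/\sqrt q$. We also have $N=O(n^2L\log^2n/q^2)$. This follows from Theorem 4.2 if $\rho\ge1$, and from $N\le21nL$ otherwise. The smaller of the two bounds is $O(\Lambda\log^2n)$.

If $q\le n/(10^6\log n)$, then Theorem 5.1(i) gives $N=\Omega(\Lambda/\log n)$. For larger $q$ we have $\Lambda=O(L\log^2n)$, and Theorem 5.1(ii) applies.

In the last range of the statement, $\sqrt q$ is the largest term in the denominator of Theorem 5.1(i). The lower bound then matches Theorem 3.1. $\square$

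For $\log^2n\le q\le(n/\log n)^{2/3}$, the Inscribed Ellipsoid Algorithm is thus optimal up to a constant factor among all deterministic rules for choosing test points and metrics. It also follows that $\kappa_k$ cannot be replaced by a higher power of $\kappa_k$ in Theorem 3.1. The quantity $\|\bar c\|_H$ is used in Ref. 9 to set the length of the restart step. In the metric of §3, the same quantity certifies the progress of a stage, whether or not the batch is obtuse.

For $q=n^\beta$ with fixed $\beta\in(0,1]$, the optimal saving over one cut per stage is
$$n^{\max\{\beta/2,\;2\beta-1\}+o(1)}.$$
The construction in §5 shows where the two exponents meet. Making $2q$ unit vectors orthogonal in a given metric uses corrections of length about $\sqrt{q/n}$. With $p=q^{-1/2}$, these change the slacks by about $q^{1/4}/\sqrt n$. The available slack is of order $q^{-1/2}$, and the two are equal at $q=n^{2/3}$.

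## 7 Conclusions

When the oracle returns $q$ cuts that are obtuse in the algorithm's metric, the number of stages can be reduced by a factor of $\sqrt q+q^2/n$, and a deterministic algorithm can do no better, up to powers of $\log n$. The factor $q$ suggested by the Dikin ellipsoid is attained to this accuracy when $q$ is close to $n$, but not when $q=n^\beta$ with $0<\beta<1$.

Three questions remain open. The first is whether a polynomial algorithm can achieve the saving $q^2/n$; the measure in (3) is not log-concave, so the usual sampling methods do not apply directly. The second is whether Theorem 3.1 has an analogue for the unweighted analytic center. The third is to determine the exact logarithmic factors outside the range in which our bounds match.
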